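# A Sharp Width–Temperature Threshold for Langevin Training via an Arrhenius Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsipory et al. proved that $L_2$-regularized continuous-time Langevin dynamics (CLD) trains a network of width $m=\tilde\Omega(\beta N)$ at a rate independent of the inverse temperature $\beta$. Here $N=n/\lambda_1$ is the sample size divided by the smallest eigenvalue of the feature Gram matrix. We determine how far this width can be lowered in shallow networks before training becomes exponentially slow. We construct a bounded activation and four data points, with $N\le m^{1/2+\varepsilon}$, on which the loss stays above $1/5$ for time $e^{\Omega(\beta/m)}$. The exponent is optimal: on every instance, the expected loss is $O(N/\beta+N/m)$ after time $\mathrm{poly}(m,\beta)\,e^{O(\beta/m)}$. The worst-case width for polynomial-time training is therefore $\min\{\beta,N^2\}$, up to factors $N^{o(1)}$.

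## 1 Introduction

Noise lets gradient methods leave bad basins, but general guarantees for Langevin dynamics pay for this with running times exponential in $\beta$ [3, 4]. Tsipory, Gaash, Harel, Srebro and Soudry [1] showed that wide networks avoid this cost. Building on a form of the second law of thermodynamics [2], they proved that the Neural Tangent Kernel (NTK) remains well conditioned along CLD when $m=\tilde\Omega(\beta N)$. The expected loss then approaches a floor at rate $1/N$.

In that result, $\beta$ leaves the running time and appears in the width. Yet the NTK is already well conditioned at initialization when $m=\tilde\Omega(N)$. One may ask whether the extra factor belongs to the proof or to the dynamics.

We show that a dependence on $\beta$ belongs to the dynamics. At every width between $N$ and $N^{2-\varepsilon}$, training from Gaussian initialization can lead the network into a trap. The escape time obeys an Arrhenius law, that is, it is exponential in $\beta$ times a barrier height, and the worst-case height is of order $1/m$.

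**Main contributions.**

- We construct instances on which the loss stays above a constant for time $e^{\Omega(\beta/m)}$, although $m$ is nearly $N^2$ (Theorem 5.1).
- We prove the matching bound $e^{O(\beta/m)}$ for all instances (Theorem 5.2). In particular, width $O(N)$ suffices to reach any fixed loss in polynomial time at a suitable temperature. In the same parameterization, [1] requires width $\tilde\Omega(N^3)$.
- We check that the trap disappears at width $CN^2$ (Proposition 5.3), so the range of widths in the lower bound is optimal as well.

**Notation.** The letters $c,C$ denote positive constants that may change between lines. They never depend on $m,n,d,\lambda_1$ or $\beta$, and $\lesssim,\asymp$ hide such constants. We write $\gamma$ for the standard Gaussian measure in any dimension, $x_+=\max(x,0)$, and $\langle X\rangle$ for quadratic variation. The *variance* of a process means $d\langle X\rangle/ds$.

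## 2 Key technical tools: sign control via a balance identity

The lower bound keeps output weights positive for an exponentially long time. It uses the following standard type of exit estimate, proved in App. A.1.

**Lemma 2.1 (Barrier).** *Let $X$ be a continuous semimartingale with finite-variation part $A$, and let $\sigma\le\sigma'\le T$ be stopping times. Let $\alpha,K>0$ and $\alpha(x_1-x_0)\ge2$. Suppose that on $[\sigma,\sigma']$, whenever $X\in[x_0,x_1]$, we have $d\langle X\rangle\le K\,ds$ and $dA\le-\alpha\,d\langle X\rangle$. Then*
$$\mathbb P\Big(X_\sigma\le x_0,\ \max_{[\sigma,\sigma']}X\ge x_1\Big)\le\alpha^2KT\,e^{-\alpha(x_1-x_0)} .$$

We call $\alpha(x_1-x_0)$ the *height* of the barrier.

After rescaling, a neuron in our example has an output weight $u$ and a hidden weight $z$ that satisfy
$$du=(-u+g_s(z))\,ds+\tfrac{\sqrt2}{R}\,dB,\qquad dz=(-z+u\,g_s'(z))\,ds+\tfrac{\sqrt2}{R}\,dB' . \tag{1}$$
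The function $g_s$ is a linear combination of features whose coefficients are the current residuals. Let $\psi$ and $H$ have Lipschitz derivatives, and put $h=H'$. By Itô's formula, $\psi(u)-H(z)$ has
$$\text{drift }\ \psi'(u)(g_s-u)-u\,h\,g_s'+zh+R^{-2}(\psi''-h'),\qquad\text{variance }\ 2R^{-2}(\psi'^2+h^2). \tag{2}$$

For $\psi(u)=u^2/2$, the residuals enter only through $u(g_s-hg_s')$. A feature $P$ with $hP'=P$ therefore drops out, whatever its residual does. Such quantities are conserved by gradient flow [10, 11]. We will arrange that a second feature can only increase this one.

## 3 Regularized Langevin dynamics

As in [1], the weight decay is matched to the initialization:
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt-\beta^{-1}\theta_t\,dt+\sqrt{2\beta^{-1}}\,dB_t,\qquad\theta_0\sim\gamma . \tag{3}$$
The process does not explode [1, Proposition F.1], and it is reversible with respect to $\pi\propto e^{-\beta\mathcal L}\gamma$. We write $p_t$ for its law.

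Most proofs use the slow time $s=t/\beta$. In this time the generator is $\mathcal A-\beta\nabla\mathcal L\cdot\nabla$, where $\mathcal A=\Delta-\theta\cdot\nabla$. The relative Fisher information of a law $p$ is $\mathrm{FI}(p)=\mathbb E_p\|\nabla\ln(p/\pi)\|^2$.

## 4 Model: shallow neural network

We train both layers of a shallow network in the NTK parameterization. With $\theta=(v_j,w_j)_{j\le m}$ and inputs $x_i\in\mathbb R^d$,
$$f_i(\theta)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\phi(w_j^\top x_i),\qquad\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_i-y_i)^2 .$$

**Assumption 4.1 (Activation).** $\phi\in C^2$ and $|\phi|,|\phi'|,|\phi''|\le M$. Constants may depend on $M$.

**Assumption 4.2 (Bounded data).** $\|x_i\|\le1$ and $|y_i|\le1$.

**Assumption 4.3 (Separability).** The matrix with entries $\mathbb E_{w\sim\gamma}[\phi(w^\top x_i)\phi(w^\top x_{i'})]$ has smallest eigenvalue $\lambda_1>0$.

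We put $N=n/\lambda_1$, so that $n\le M^2N$. In [1] all inputs have the same norm, but the proof there for shallow networks uses only an upper bound on the norms. In our notation, the main theorem of [1] gives rate $1/N$ and a floor of order $N^2/\beta$, provided $\beta\gtrsim N$ and $m=\tilde\Omega(\beta N)$.

Since $v\cdot\nabla_v\mathcal L=\frac1n\sum_i(f_i-y_i)f_i\ge-\frac14$, in slow time
$$\|v\|^2\ \text{ has drift at most }\ 2m+\beta/2-2\|v\|^2\ \text{ and variance }\ 8\|v\|^2. \tag{4}$$

## 5 The training time of shallow networks under regularized CLD

Our main result is the following lower bound.

**Theorem 5.1 (Exponentially slow training).** *For every $\varepsilon\in(0,1/10]$ there are $c,C>0$ with the following property. Let $m\ge C$ and $Cm\ln m\le\beta\le\exp(m^c)$. There are an activation and a dataset with $d=1$ and $n=4$, satisfying Assumptions 4.1–4.3 with an absolute constant $M$, such that*
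$$N\le m^{1/2+\varepsilon}\qquad\text{and}\qquad\mathbb P\Big(\mathcal L(\theta_t)>\tfrac15\ \text{ for all }t\le\beta e^{c\beta/m}\Big)\ge1-o(1).$$
*The $o(1)$ is as $m\to\infty$, uniformly in $\beta$. Moreover, $\phi(0)=0$, $\mathbb E_\gamma\phi^2=1$ and $1-\varepsilon\le|x_i|\le1$.*

Neither the exponent $\beta/m$ nor the exponent $1/2$ can be improved.

**Theorem 5.2 (Matching upper bound).** *Under Assumptions 4.1–4.3, if $m\ge8n$ and $\beta\ge1$, then*
$$\mathbb E\mathcal L(\theta_t)\le C\Big(\frac N\beta+\frac Nm\Big)\qquad\text{for all }t\ge C\,m^2\beta^5e^{C\beta/m}.$$

**Proposition 5.3 (No trap at quadratic width).** *Under Assumptions 4.1–4.3, let $\mathcal L_g\in(0,1/2)$ and $\beta\ge m\ge CN^2/\mathcal L_g$. With probability at least $0.9$, we have $\mathcal L(\theta_t)\le\mathcal L_g$ for some $t\le CN\ln(1/\mathcal L_g)$.*

The proofs are in Apps. A, B and C. Proposition 5.3 is the usual lazy-training argument [5, 6, 7], included to fix the constants.

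### 5.1 Proof outline

**Lower bound.** The activation contains a ramp far in the Gaussian tail, which about $\sqrt m$ neurons reach at initialization. Inputs of norm $1$ have a positive label, and slightly shorter inputs have a negative label. The shorter inputs see the ramp only through neurons that are already well inside it. Fitting the negative label thus requires a neuron deep in the ramp with a negative output weight. Many such neurons exist at time zero, which gives the bound on $\lambda_1$.

Training removes them in three stages.

1. While the residuals are still almost constant, the positive label turns the output weight of each such neuron positive, or pushes the neuron out.
2. Outside the ramp, the activation has a negative offset of size $\beta^{-1/2}$. This is too small to fit the negative label. It does, however, let that label's residual drive the output weights up to order $\sqrt{\beta/m}$.
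3. By (2), reversing the sign of one such weight requires crossing a barrier of height $\beta/m$, whatever the residual of the positive label does.

**Upper bound.** We use small Fisher information as a notion of stationarity, following [15]. Theorem 5.2 is immediate from two lemmas.

**Lemma 5.4.** *If $\beta\ge1$, then $\mathrm{FI}(p_t)\le C\beta^3/t$ for all $t>0$.*

**Lemma 5.5.** *Let $m\ge8n$ and $\beta\ge1$. If $\mathbb E_p\|v\|^2<\infty$ and $\mathrm{FI}(p)\le1$, then*
$$\mathbb E_p\mathcal L\le C\Big(\frac N\beta+\frac Nm\Big)\Big(1+m\beta\,e^{C\beta/m}\sqrt{\mathrm{FI}(p)}\Big).$$

The moment condition holds for $p_t$ by (4). To prove Lemma 5.5, we integrate out the output layer. In every configuration of hidden weights, half of the neurons then lie in potential wells of depth $O(\beta/m)$. If the Fisher information is small, these neurons visit the whole Gaussian space, including the places where they would reduce a large residual.

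### 5.2 Analysis of the result

Take $m,\beta\ge CN$, and consider all instances with $n/\lambda_1\le N$. Table 1 lists the worst-case time to reach loss $1/5$ with probability $0.9$.

**Table 1: Worst-case training time.** The last row assumes $\beta\le\exp(m^c)$.

| Width | Time | Source |
|---|---|---|
| $m\gtrsim\beta/\ln\beta$ | $\mathrm{poly}(m,\beta)$ | Theorem 5.2 |
| $CN^2\le m\le\beta$ | $O(N)$ | Proposition 5.3 |
| $m\le\min\{c\beta/\ln\beta,\ N^{2-\varepsilon}\}$ | $\exp(\Theta(\beta/m))$ | Theorems 5.1 and 5.2 |

**Width requirements in context.** For polynomial-time training, the product $\beta N$ in [1] can be replaced by $\min\{\beta,N^2\}$, and by nothing polynomially smaller. In particular, a theorem that holds at all low temperatures with a temperature-independent rate needs width $N^{2-o(1)}$. The same lower bound applies to the standard parameterization when $d=m$. Indeed, after padding the inputs with zeros, that parameterization is (3) run $m$ times faster.

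**More noise can help exponentially.** Take the instance of Theorem 5.1 built for $\beta=m^2$. At that temperature, training takes time $e^{\Omega(m)}$. At $\beta=m$, the same network on the same data reaches expected loss $O(m^{-1/2+\varepsilon})$ in time $O(m^7)$.

## 6 Discussion

**Slow convergence of Langevin dynamics.** Arrhenius laws for a fixed potential are classical [4], and they underlie the exponential bounds in [3]. A small spectral gap does not by itself imply slow training, since the dynamics may never enter a well of high loss. Theorem 5.1 shows that it does enter one from a typical initialization. Wang, Mousavi-Hosseini and Chizat [13] showed that the hypotheses of the mean-field log-Sobolev analysis fail when both layers receive noise, but did not bound the training time from below.

**Lower bounds on width.** For the squared loss, Munteanu et al. [9] give a linear lower bound, which comes from expressivity. Boix-Adserà and Littwin [8] show that the NTK approximation can break down at times proportional to the output scale, here $\sqrt m$. Their example converges faster than its linearization. Boursier and Flammarion [12] show that an early alignment phase can lead noiseless training to a spurious stationary point at small initialization. Our first stage is similar in spirit, but it occurs at the NTK scale.

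**Upper bounds.** Eliminating the output layer is the idea behind the bilevel dynamics of [13, 14]. Those works change the algorithm and use bounded perturbations of a log-Sobolev inequality. We keep (3) and eliminate the layer only in the analysis. A bounded-perturbation argument would pay for the deepest single-neuron well, which is bounded only by $O(\min\{\beta,\beta^2/m\})$. Lemma 5.5 pays for the median well. The idea that moving an inexpensive neuron lowers barriers in wide networks goes back to Freeman and Bruna [16].

**Limitations and future work.** The lower bound is a worst-case statement over Assumptions 4.1–4.3. Its activation depends on $m$ and $\beta$, and $N$ is large because $\lambda_1$ is small. It satisfies the assumptions of [1] on the activation and the data with one exception: the inputs have two norms, whose ratio is $1+\varepsilon/10$. The construction uses this difference. We do not settle exactly equal norms, a fixed activation such as $\tanh$, the case $\lambda_1=\Theta(1)$, or deep networks. We have not optimized the polynomial in Theorem 5.2, which is slower than the rate of [1] where both apply.

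## References

1. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
2. I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.
3. M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
4. R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal., 1989.
5. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
6. S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. IEEE J. Sel. Areas Inf. Theory, 2020.
7. M. Fornasier, L. Sun, R. Ward. Large-time analysis of the Langevin dynamics for energies fulfilling Polyak–Łojasiewicz conditions. arXiv:2510.24925, 2025.
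8. E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
9. A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
10. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
11. B. Zhao, I. Ganev, R. Walters, R. Yu, N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. ICLR, 2023.
12. E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
13. G. Wang, A. Mousavi-Hosseini, L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054, 2024.
14. S. Takakura, T. Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. ICML, 2024.
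15. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
16. C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
17. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.
18. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
19. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of the lower bound

### A.1 Proof of Lemma 2.1

Let $\Psi(x)=e^{\alpha y}-1-\alpha y$, where $y=(x-x_0)_+$. Work on the event $X_\sigma\le x_0$, and stop when $X$ reaches $x_1$. The finite-variation part of $\Psi(X)$ is constant while $X\le x_0$. Otherwise it grows by at most
$$\alpha^2(1-e^{\alpha y}/2)\,d\langle X\rangle\le\tfrac12\alpha^2K\,ds .$$
By optional stopping, the probability is at most $\alpha^2KT/(2\Psi(x_1))$. Finally, $\Psi(x_1)\ge\frac12e^{\alpha(x_1-x_0)}$. ∎

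### A.2 The instance

In this appendix, constants may depend on $\varepsilon$ and $m$ is large. Put $\delta=\varepsilon/10$, $\rho=1+\delta$ and $\ell=\lceil3/\delta\rceil$. Then $\rho^{-\ell}\le1/8$ and $\delta(\ell-2)\ge1$.

**Ramp.** Call $[3+\delta/2,\,3+\delta]$ the *wall*. Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,3]$, equals $\rho^{-2\ell}$ on the wall, and vanishes on $[4,\infty)$. Let
$$P(z)=\int_0^z\ell\,(x-1)_+^{\ell-1}\chi(x)\,dx,\qquad Q(z)=P(z/\rho).$$
Then $P(z)=(z-1)_+^\ell$ for $z\le3$, and $Q(z)=\rho^{-\ell}(z-\rho)_+^\ell$ for $z\le3+\delta$. On the wall, $(z-1)/(z-\rho)\le\rho$. Hence
$$Q\le P/8\ \text{ on }[0,3+\delta],\qquad Q'\le P'/8\ \text{ on }[0,3],\qquad P'\le Q'\ \text{ on the wall}. \tag{5}$$

Let $h=0$ on $[0,1]$ and $h=P/P'$ on $(1,3+\delta]$, and let $H(z)=\int_0^zh$. The function $h$ is Lipschitz. Since $\chi$ is nonincreasing, $h(z)\ge(z-1)_+/\ell$. Thus
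$$hP'=P,\qquad hQ'\ge Q\qquad\text{on }[0,3+\delta]. \tag{6}$$

**Offset.** Fix a smooth nondecreasing $b$ on $[0,\infty)$ that vanishes on $[0,0.05]$, is concave on $[0.1,\infty)$, equals $z$ on $[0.1,0.3]$, and is constant on $[0.4,\infty)$. Then $b\le0.4$. For $z\ge0.2$, concavity gives $b(z/\rho)\ge b(z)/\rho$ and $b'(z/\rho)\ge b'(z)$.

**Activation and data.** Set
$$R=\sqrt{\ln m},\qquad a=m^{-3\delta},\qquad\eta=c_0\beta^{-1/2},\qquad\Phi=aP-\eta b .$$
The constant $c_0\le1/200$ is fixed in Step 3 below. Fix a smooth odd function $\phi_0$ with support $[-1,1]$, and let
$$\phi(w)=\varsigma\,\phi_0(w)+\Phi(|w|/R),$$
where $\varsigma>0$ is chosen so that $\mathbb E_\gamma\phi^2=1$. The second term vanishes near $0$ and tends to zero in $C^2$. So $\phi(0)=0$, and Assumption 4.1 holds with an absolute $M$.

The inputs are $\pm1$, with label $1/4$, and $\pm1/\rho$, with label $-1$.

### A.3 Separability

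The Gram matrix splits into an odd block and an even block. The odd block has smallest eigenvalue at least $c$, because $\phi_0(w)$ and $\phi_0(w/\rho)$ are linearly independent.

For the even block, let $(\alpha_1,\alpha_2)$ be a unit vector. On $[1+\delta/2,\rho]$ we have $P\ge c$ and $Q=0$. On $[1+2\delta,1+3\delta]$ we have $Q\ge c$ and $P\le C$. So $|\alpha_1P+\alpha_2Q|\ge c$ throughout one of these intervals. Since $\eta=o(a)$, on that interval
$$|\alpha_1\Phi(z)+\alpha_2\Phi(z/\rho)|\ge ca .$$
The variable $z=|w|/R$ falls there with probability at least $c\,m^{-(1+3\delta)^2/2}$. Hence $\lambda_1\ge c\,m^{-6\delta-(1+3\delta)^2/2}$, which gives $N\le m^{1/2+10\delta}$.

### A.4 The dynamics of one neuron

We use slow time. Put $u_j=v_j/R$, $z_j=|w_j|/R$, and
$$F_1=\frac1{\sqrt m}\sum_jv_j\Phi(z_j),\qquad F_2=\frac1{\sqrt m}\sum_jv_j\Phi(z_j/\rho),\qquad e_1=\tfrac14-F_1,\qquad e_2=1+F_2 .$$
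Then $\mathcal L=\frac14(e_1^2+e_2^2)+\mathcal L_{\rm odd}$. The term $\mathcal L_{\rm odd}\ge0$ comes from $\phi_0$ and has zero gradient in every neuron with $z_j\ge0.05$. Such a neuron obeys (1) with
$$g_s=\omega\,(e_1P-e_2Q)+\kappa_s,\qquad\kappa_s(z)=10\Gamma\big(e_2\,b(z/\rho)-e_1\,b(z)\big),$$
where
$$\omega=\frac{\beta a}{2R\sqrt m},\qquad\Gamma=\frac{c_0}{20R}\sqrt{\frac\beta m}.$$
We have $R^2\Gamma^2\asymp\beta/m$ and $\omega/\Gamma=10a/\eta\ge m^{1/3}$. By enlarging $C$ in the hypothesis $\beta\ge Cm\ln m$, we may take $\Gamma$ larger than any given constant.

Let $T=e^{c\beta/m}$. Let $\tau$ be the minimum of $T$ and the first time at which
$$\|v\|^2\ge2\beta,\qquad\text{or}\qquad\min(F_1,F_2)\le-0.01,\qquad\text{or}\qquad\max_jz_j\ge3+\delta .$$
Up to time $\tau$ we have $e_2\ge0.99$, so $\mathcal L>1/5$. It therefore suffices to prove that $\tau=T$ with probability $1-o(1)$.

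Up to time $\tau$ we also have $e_1\le0.26$, and the offset contributes at most $0.4\,\eta\|v\|\le c_0$ to each $|F_i|$. For $z\ge0.2$, it follows that $\kappa_s\ge7\Gamma b\ge\Gamma$ and $\kappa_s'\ge7\Gamma b'$. Moreover, $\kappa_s'=0$ for $z\ge0.5$. With (5) and (6), this gives
$$g_s-hg_s'\ge\Gamma\quad\text{on }[0.2,\,3+\delta], \tag{7}$$
$$g_s'\ge\Gamma\ \text{ on }[0.2,0.3],\qquad g_s'=0\ \text{ on }[0.5,1],\qquad g_s'\le-c\,\omega\ \text{ on the wall}. \tag{8}$$
These bounds need no lower bound on $e_1$.

**Initialization.** Let $J=\{j:z_j(0)\ge1-\delta\}$ and $k=m^{1/2+\delta}$. Gaussian tails and Markov's inequality show that, with probability $1-o(1)$,
$$|J|\le k,\qquad\|v(0)\|^2\le2m,\qquad|u_j(0)|\le2\ \text{ and }\ z_j(0)\le2\ \text{ for all }j.$$
Note that $ak/\sqrt m=m^{-2\delta}$. In particular, $|F_i(0)|\le c_0+o(1)$.

**Noise.** Let $\sigma_j$ be the first time at which $z_j\ge0.7$, capped at $T$. Fix a small constant $s_*\le\delta/4$. With probability $1-Cm\,e^{-c\delta^2R^2/s_*}=1-o(1)$, for every $j$, both noise terms in (1) oscillate by at most $\delta/4$ on $[\sigma_j,\sigma_j+s_*]$.

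**Conventions.** Each statement below holds up to time $\tau$, for all neurons at once, with probability $1-o(1)$. In each step, the process is also stopped as soon as an earlier conclusion fails. In every use of Lemma 2.1, $\alpha$ and $K$ are at most polynomial in $\beta$. So a barrier of height $\Omega(\beta/m)$ holds for all $m$ neurons until time $T$, if the constant in $T$ is small and the constant in $\beta\ge Cm\ln m$ is large.

### A.5 The trap

Call a neuron *charged* at the first time when $z\ge0.5$ and $u\ge\bar u:=c_1\Gamma$. Here $c_1\le s_*/2$ is a small constant, fixed in Step 4.

**Step 1: a neuron outside $J$ is charged before it reaches the ramp.** Let $j\notin J$ and $u_*=s_*\Gamma/4$. We first show that $u_j(\sigma_j)\ge-u_*$. Consider
$$X=\min\{-u_j/u_*,\ 10(z_j-0.2)\},$$
which starts below $1/2$. Suppose $s<\sigma_j$ and $X\in[1/2,1]$. Then $u_j\le-u_*/2$ and $0.25\le z_j\le0.7$.

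- If the first term attains the minimum, its drift is at most $-\Gamma/u_*$ by (7), and its variance is $2/(Ru_*)^2$.
- If the second term does, then $z_j\le0.3$. Its drift is at most $-5u_*\Gamma$ by (8), and its variance is $200/R^2$.

The local-time term in Tanaka's formula for a minimum is nonpositive. So Lemma 2.1 applies with height $\asymp R^2\Gamma^2$, and $X<1$ at time $\sigma_j$. This gives $u_j(\sigma_j)\ge-u_*$.

We have $z_j(\sigma_j)\in[0.7,1-\delta)$, and $g_s'=0$ on $[0.5,1]$. During $[\sigma_j,\sigma_j+s_*]$, $z_j$ therefore moves by at most $\delta/2$ and stays in $(0.6,1)$. There $g_s\ge\Gamma$, so
$$u_j(\sigma_j+s_*)\ge-u_*+(1-e^{-s_*})\Gamma-\delta\ge s_*\Gamma/2 .$$
In particular, before time $s_*$ only neurons in $J$ have $z_j>1$.

**Step 2: the positive label is not overshot before time $s_*$.** Let $\Theta_{1i}=\nabla F_1\cdot\nabla F_i$. The gradients of $F_1$ and $\mathcal L_{\rm odd}$ involve disjoint sets of neurons. Hence $F_1$ has variance $2\Theta_{11}\le C\beta$ and drift
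$$\tfrac\beta2(\Theta_{11}e_1-\Theta_{12}e_2)+\mathcal AF_1 .$$
Suppose $s\le s_*$ and $e_1\le0$, and put $\Sigma=a\,m^{-1/2}\sum_{j\in J}|v_j|P'(z_j)$. Since $Q\le P\le CP'$, we have $|F_i|\le C\Sigma+c_0$. As $F_1\ge1/4$, it follows that $\Sigma\ge c$ and $e_2\le C\Sigma$. We bound the three terms of the drift in turn.

First, the derivatives in $w_j$ and Cauchy–Schwarz give
$$\Theta_{11}\ge\frac{a^2}{mR^2}\sum_{j\in J}v_j^2P'(z_j)^2\ge\frac{\Sigma^2}{R^2k}\ge\frac{c\,\Sigma}{R^2k}.$$

Second, $\Phi'(z)\Phi'(z/\rho)\ge0$ for all $z$. The product $\Phi(z)\Phi(z/\rho)$ is nonnegative for $z\le1$, and at least $-Ca\eta$ otherwise. So $\Theta_{12}\ge-Ca\eta k/m$.

Third, splitting at $z-1=\beta^{-\delta/2}$ gives $|P''|\le C(\beta^{\delta/2}P'+\beta^{-1/2})$ on $[0,3+\delta]$. Since $\|v\|^2\le2\beta$,
$$|\mathcal AF_1|=\Big|\frac1{\sqrt m}\sum_jv_j\big(R^{-2}\Phi''-z\Phi'-\Phi\big)(z_j)\Big|\le C\Big(1+\beta^{\delta/2}\Sigma+\frac{ak}{\sqrt m}\Big)\le C\beta^{\delta/2}\Sigma .$$

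The drift of $-e_1$ is thus at most
$$\tfrac\beta2\,\Theta_{11}\Big[e_1+CR^2\big(a\eta k^2/m+k\beta^{\delta/2-1}\big)\Big]\le\tfrac\beta2\,\Theta_{11}\Big[e_1+CR^2m^{-3\delta/2}\,\eta/a\Big].$$
Let $x_0=m^{-\delta}\eta/a$. Lemma 2.1 applies to $-e_1$ on $[x_0,2x_0]$ with $\alpha=\beta x_0/8$, height $\asymp m^{4\delta}$ and horizon $s_*$. The failure probability is at most $C\beta^3e^{-cm^{4\delta}}$, which is $o(1)$ for $\beta\le\exp(m^\delta)$. We conclude that
$$\omega e_1\ge-20\,m^{-\delta}\,\Gamma\qquad\text{for }s\le s_* . \tag{9}$$

**Step 3: negative output weights are cleared from $z\ge\rho$.** Put
$$H_0=H(\rho),\qquad\iota=H_0/20,\qquad\psi(u)=\int_0^u\max(x,\iota)\,dx,\qquad V=\psi(u)-H(z).$$
Let $\mathcal R=\{V\ge-H_0/2\}$. In $\mathcal R$ we have $u\ge-10$, and $z\ge\rho$ implies $u\ge\iota$.

Consider first the deterministic flow
$$\dot u=\bar g(z),\qquad\dot z=u\,\bar g'(z),\qquad\bar g=P/4-Q,$$
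started in $[-2,2]\times[1-\delta,2]$. By (5), $\bar g\ge P/8$ on $[0,3+\delta]$, $\bar g'\ge0$ on $[0,3]$, and $\bar g'<0$ on the wall. So $u$ is nondecreasing, $z$ is nonincreasing while $u\le0$, and $z$ remains in $[1-\delta,\,3+\delta/2]$.

Along this flow, $\dot V=\psi'(u)\bar g-uh\bar g'\ge0$. For $u\le0$, both terms are nonnegative. For $u\ge0$, (6) gives
$$\dot V=(\psi'(u)-u)\,\bar g+u\,(hQ'-Q)\ge0 .$$

Define $z_*>1$ by $H(z_*)=H_0/8$. If $z\le z_*$ at some time, then $V\ge-2\iota-H_0/8\ge-H_0/4$. As long as $z>z_*$, we have $\dot u\ge P(z_*)/8$, which makes $V$ nonnegative within a bounded time. So there are $C_1,C_2$, depending only on $\delta$, such that $V\ge-H_0/4$ at time $C_1$ and $|u|\le C_2-1$ until then.

Now consider the neurons of $J$ in the time variable $\omega s\in[0,C_1]$. As long as all of them satisfy $|u_j|\le C_2$,
$$|F_i|\le c_0+CR\,ak/\sqrt m=c_0+o(1).$$
While also $z_j\ge0.5$, the drift in (1) therefore differs from the deterministic field by at most $C(c_0+o(1))$. The noise is $O(\omega^{-1/2})$ uniformly over the neurons. By Grönwall's inequality, each path stays within $C(c_0+o(1))$ of the deterministic one, with $C$ independent of $c_0$.

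We fix $c_0$ small enough that, with $s_1=C_1/\omega=o(1)$, every $j\in J$ satisfies
$$|u_j|<C_2\ \text{ and }\ 0.9\le z_j\le3+\tfrac34\delta\ \text{ on }[0,s_1],\qquad V_j(s_1)\ge-H_0/3 .$$

**Step 4: every neuron of $J$ is charged by time $s_*$, without leaving $\mathcal R$ after $s_1$.** By (8) and the noise bound, $z_j\ge0.8$ on $[s_1,s_*]$. Consider a neuron in $\mathcal R$ with $u\le\Gamma/4$, and apply (2) to $V$.

- If $u\ge\iota$, the drift is at least $u(\Gamma-u)-C$ by (7).
- If $u<\iota$, then $z<\rho$, so $Q=Q'=0$. By (6) and (9), the drift is at least $\iota\kappa_s+(\iota-u)\,\omega e_1P-C\ge(\iota-o(1))\Gamma-C$.

In both cases the drift is at least $\psi'(u)\Gamma/2$, and the variance is at most $C\psi'(u)^2/R^2$. On $\mathcal R$, the process $Y=\sqrt{1+V}$ satisfies $Y\asymp\psi'(u)$. So $Y$ has drift at least $2c_2\Gamma$, for some constant $c_2>0$, and variance at most $C/R^2$.

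By the exponential martingale inequality, with probability $1-e^{-c\Gamma R^2}=1-o(1/m)$,
$$Y(s)\ge Y(s_1)-\iota+c_2\Gamma(s-s_1)$$
until time $s_*$ or the exit from $\mathcal R\cap\{u\le\Gamma/4\}$. Since $\sqrt{1-H_0/3}-\iota>\sqrt{1-H_0/2}$, the neuron does not exit through the boundary of $\mathcal R$. By time $s_*$, either $u$ has reached $\Gamma/4$ or $Y\ge c_2s_*\Gamma/2$. In both cases the neuron has been charged, provided $c_1$ is small enough.

**Step 5: a charged neuron keeps $u\ge\bar u/2$.** Let $\mathcal I=u^2/2-H(z)$. At the charging time, $\mathcal I\ge\bar u^2/3$. Stop when $\mathcal I=\bar u^2/8$ or $z=0.2$. Until then $u^2\ge2\mathcal I\ge\bar u^2/4$, so $u\ge\bar u/2$ by continuity.

When $\mathcal I\in[\bar u^2/8,\,\bar u^2/3]$, we have $u\le\bar u$. By (2) and (7), $\mathcal I$ then has drift at least $u\Gamma/2$ and variance at most $Cu^2/R^2$. This is a barrier of height $\asymp R^2\Gamma^2$ for $-\mathcal I$.

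When $z\in[0.2,0.3]$, (8) shows that $z$ has drift at least $\bar u\Gamma/2-1$ and variance $2/R^2$. This is a barrier of height $\asymp R^2\Gamma^2$ for $-z$. So neither stopping condition is met by time $\tau$.

### A.6 Conclusion

We rule out the three conditions in the definition of $\tau$.

1. By (4), $\|v\|^2$ faces a barrier of height $\beta/8$ on $[\beta,2\beta]$.
2. By Steps 1, 3, 4 and 5, a neuron with $z_j>1$ and $u_j<0$ belongs to $J$ and has $u_j\ge-C$. Hence $F_i\ge-c_0-CR\,m^{-2\delta}>-0.01$.
3. Until time $s_1$, all $z_j\le3+\frac34\delta$. Afterwards, every neuron on the wall has $u_j\ge\iota$. By (8), $z_j$ faces a barrier of height $\asymp\omega R^2\ge\beta/m$ on $[3+\frac34\delta,\,3+\delta]$.

Thus $\tau=T$ with probability $1-o(1)$. Since $t=\beta s$, this proves Theorem 5.1. ∎

## B Proof of the upper bound

### B.1 Proof of Lemma 5.4

We use Stein's theorem [17, Chapter III, Theorem 1]: for $1<q<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions on $L^q$ in the sector $|\arg s|<\frac\pi2(1-|2/q-1|)$.

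Let $\mathcal G$ be the generator in slow time. The density of the law with respect to $\pi$ is $\varrho_s=e^{s\mathcal G}\varrho_0$, where $\varrho_0=Ze^{\beta\mathcal L}$ and $Z=\mathbb E_\gamma e^{-\beta\mathcal L}$. By Jensen's inequality, $e^{-C\beta}\le Z\le1$.

Under $\gamma$, given the hidden weights, $\frac1n\sum_if_i^2$ is a nonnegative Gaussian quadratic form with mean at most $M^2$. So $\mathbb E_\gamma e^{c\mathcal L}\le C$ for small $c$. As in [1], the choice $q=1+c/\beta$ then gives
$$\|\varrho_0\|_{L^q(\pi)}^q=\mathbb E_\gamma\,\varrho_0^{\,q-1}\le C .$$
For this $q$, the sector has half-angle at least $c/\beta$. Cauchy's estimate yields $\|\mathcal G\varrho_s\|_q\le C\beta/s$.

Since $\varrho_s\ge Z$, we have $|\ln\varrho_s|\le C\beta(1+\varrho_s^{\,q-1})$. The right side has $L^{q/(q-1)}(\pi)$ norm at most $C\beta$. By Hölder's inequality,
$$\mathrm{FI}(p_t)=-\int(\mathcal G\varrho_s)\ln\varrho_s\,d\pi\le C\beta^2/s=C\beta^3/t .$$
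To justify the integration by parts, apply the argument to the bounded functions $\min(\varrho_0,K)$. Then let $K\to\infty$ and use the lower semicontinuity of $\int\|\nabla\sqrt\varrho\|^2d\pi$. ∎

### B.2 Proof of Lemma 5.5

Write $\nu=\beta/m$ and $W=(w_j)_{j\le m}$, and let
$$\varphi(w)=n^{-1/2}\big(\phi(w^\top x_i)\big)_{i\le n},\qquad\mathbf y=n^{-1/2}(y_i)_{i\le n},\qquad\mathbf A=m^{-1/2}[\varphi(w_1),\dots,\varphi(w_m)].$$
Then $\mathcal L=\frac12\|\mathbf Av-\mathbf y\|^2$ and $\mathbb E_\gamma\varphi\varphi^\top\succeq N^{-1}\mathbf I$. The norms of $\varphi$, of its Jacobian $D\varphi$, and of $\mathbf A$ are at most $M$.

Under $\pi$, the law of $v$ given $W$ is Gaussian with precision $\mathbf H=\mathbf I+\beta\mathbf A^\top\mathbf A$ and mean $\bar v=\beta\mathbf A^\top\bar r$, where
$$\bar r=\mathbf y-\mathbf A\bar v=\mathbf C\mathbf y,\qquad\mathbf C=(\mathbf I+\beta\mathbf A\mathbf A^\top)^{-1}.$$
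The vector $\bar v$ minimizes $\beta\|\mathbf Av-\mathbf y\|^2+\|v\|^2$, so $\|\bar v\|^2\le\beta$ and $\|\bar r\|\le1$. The marginal law of $W$ is
$$\pi_W\propto(\det\mathbf C)^{1/2}\exp\big(-\tfrac\beta2\mathbf y^\top\mathbf C\mathbf y\big)\,\gamma .$$

**Step 1: the output layer.** Let $\xi=v-\bar v$ and $S=\nabla\ln(p/\pi)$. For a matrix $\mathbf T$ and a vector $\mathbf b$ that depend only on $W$, integration by parts in $v$ gives
$$(\mathbb E_p-\mathbb E_\pi)\big[\xi^\top\mathbf T\xi+\mathbf b^\top\xi\,\big|\,W\big]=\mathbb E_p\big[S_v^\top\mathbf H^{-1}(\mathbf T\xi+\mathbf b)\,\big|\,W\big]. \tag{10}$$
Take $\mathbf b=0$, with $\mathbf T=\mathbf I$ and then with $\mathbf T=\mathbf A^\top\mathbf A$. We have $\|\mathbf H^{-1}\|\le1$, $\|\mathbf H^{-1}\mathbf A^\top\|\le\beta^{-1/2}$ and $\mathrm{FI}(p)\le1$. Cauchy–Schwarz therefore gives
$$\mathbb E_p\|\xi\|^2\le2m+1,\qquad\mathbb E_p\|\mathbf A\xi\|^2\le(2n+1)/\beta . \tag{11}$$

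Next, differentiating the two marginals gives
$$\nabla_{w_j}\ln(p_W/\pi_W)=\mathbb E_p[S_{w_j}\mid W]-\beta\,(\mathbb E_p-\mathbb E_\pi)[\nabla_{w_j}\mathcal L\mid W].$$
For a unit vector $e$,
$$e^\top\nabla_{w_j}\mathcal L=m^{-1/2}(\bar v_j+\xi_j)(\mathbf A\xi-\bar r)^\top D\varphi(w_j)\,e .$$
This is a quadratic polynomial in $\xi$ with $\|\mathbf T\|\le C/\sqrt m$ and $\|\mathbf b\|\le C\sqrt\nu$. Let $W_{-j}$ denote the hidden weights other than $w_j$, and put
$$D_j=\mathbb E_p\big[\|\nabla_{w_j}\ln(p_W/\pi_W)\|\,\big|\,W_{-j}\big].$$
By (10) and (11),
$$\mathbb E_pD_j\le C\beta(1+\sqrt\nu)\sqrt{\mathrm{FI}(p)} . \tag{12}$$

**Step 2: half of the neurons lie in shallow wells.** Let $\mathbf C_j=\big(\mathbf I+\nu\sum_{l\ne j}\varphi(w_l)\varphi(w_l)^\top\big)^{-1}$. As functions of $w_j$, with $\varphi=\varphi(w_j)$, define
$$q_j=1+\nu\,\varphi^\top\mathbf C_j\varphi,\qquad G_j=\beta m^{-1/2}\varphi^\top\mathbf C_j\mathbf y,\qquad U_j=\frac{G_j^2}{2q_j}.$$
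Then $1\le q_j\le\bar q:=1+M^2\nu$. The Sherman–Morrison formula and the matrix determinant lemma give
$$\pi_W(dw_j\mid W_{-j})\propto q_j^{-1/2}e^{U_j}\gamma(dw_j),\qquad U_j=\tfrac\beta2\,\mathbf y^\top(\mathbf C_j-\mathbf C)\mathbf y\le\tfrac\beta2,$$
$$\bar v_j=G_j/q_j,\qquad\bar r=\mathbf C_j\mathbf y-m^{-1/2}\bar v_j\mathbf C_j\varphi,\qquad\sum_j(1-1/q_j)=\mathrm{Tr}(\mathbf I-\mathbf C)\le n .$$

At most $2n\le m/4$ indices have $q_j>2$, and at most $m/4$ have $\bar v_j^2>4\nu$. So for every $W$, at least $m/2$ indices satisfy $U_j=q_j\bar v_j^2/2\le4\nu$.

Since $\|\mathbf C_j\varphi\|^2\le(q_j-1)/\nu$, we also have $\|\bar r\|^2\le2\|\mathbf C_j\mathbf y\|^2+4U_j/\beta$. Averaging over those indices gives
$$\|\bar r\|^2\le\frac{16}m+\frac4m\sum_j\mathbf 1\{U_j\le4\nu\}\,\|\mathbf C_j\mathbf y\|^2 . \tag{13}$$

**Step 3: one neuron given the others.** Fix $j$ and $W_{-j}$. Write the conditional law of $w_j$ under $p$ as $\zeta\,q_j^{-1/2}e^{U_j}\gamma$, and put $\bar\zeta=\int\zeta\,d\gamma$.

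The Gaussian $L^1$ Poincaré inequality [18] states that $\int|\zeta-\bar\zeta|\,d\gamma\le2\int\|\nabla\zeta\|\,d\gamma$. Since $U_j\ge0$, the right side is at most $2\sqrt{\bar q}\,D_j$. Also,
$$\mathbb P_p(U_j\le4\nu\mid W_{-j})\le e^{4\nu}\bar\zeta .$$

Let $\Lambda=4\nu+\frac32\ln\bar q\le C\nu$. Using $\bar v_j^2=2U_j/q_j$ and $U_j\le\beta/2$, we get
$$\mathbb E_p[\bar v_j^2\mid W_{-j}]\ge e^{4\nu}\int_{U_j\ge\Lambda}U_j\,\zeta\,d\gamma\ge e^{4\nu}\bar\zeta\,(\mathbb E_\gamma U_j-\Lambda)_+-e^{4\nu}\beta\sqrt{\bar q}\,D_j .$$
By separability, $\mathbb E_\gamma U_j\ge\beta\nu\|\mathbf C_j\mathbf y\|^2/(2\bar qN)$. Therefore
$$\frac{\beta\nu}{2\bar qN}\,\|\mathbf C_j\mathbf y\|^2\ \mathbb P_p(U_j\le4\nu\mid W_{-j})\le C\nu+\mathbb E_p[\bar v_j^2\mid W_{-j}]+\beta e^{C\nu}D_j .$$

Take expectations and sum over $j$. The first two terms on the right sum to at most $C\beta$. By (13) and (12),
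$$\mathbb E_p\|\bar r\|^2\le\frac{16}m+\frac{C\bar qN}\beta\Big(1+m\beta e^{C\nu}\sqrt{\mathrm{FI}(p)}\Big).$$
Finally, $\bar q/\beta=1/\beta+M^2/m$ and $\mathcal L\le\|\bar r\|^2+\|\mathbf A\xi\|^2$. The lemma follows from (11) and $n\le M^2N$. ∎

## C Proof of Proposition 5.3

We use the original time $t$ and the matrix $\mathbf A$ of App. B. Define the seminorm
$$|\theta|_*^2=\frac{\|v\|^2}m+\frac1{mn}\sum_{i,j}(w_j^\top x_i)^2\le\frac{\|\theta\|^2}m .$$
It satisfies $\mathbb E_\gamma|\theta|_*^2\le2$ and $\|\mathbf A_t-\mathbf A_0\|\le M|\theta_t-\theta_0|_*$.

By the matrix Chernoff bound [19], $\lambda_{\min}(\mathbf A_0\mathbf A_0^\top)\ge1/(2N)$ except with probability $ne^{-m/(8M^2N)}$. With probability at least $0.95$, this bound holds together with $|\theta_0|_*\le C$ and $\mathcal L(\theta_0)\le C$. Condition on such a $\theta_0$.

Let $\sigma$ be the first time at which $\mathcal L\le\mathcal L_g$ or $|\theta_t-\theta_0|_*\ge1/(4M\sqrt N)$. Before $\sigma$, we have $\|\nabla\mathcal L\|^2\ge c\mathcal L/N$. Moreover,
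$$|\mathcal Af_i|\le Mm^{-1/2}\sum_j|v_j|\,(2+|w_j^\top x_i|),$$
so Cauchy–Schwarz gives $\mathcal A\mathcal L\le C(1+\sqrt{m\mathcal L})$. Under the hypotheses on $m$ and $\beta$, this yields $\beta^{-1}\mathcal A\mathcal L\le\frac12\|\nabla\mathcal L\|^2$. The drift of $\mathcal L$ is then at most $-\frac12\|\nabla\mathcal L\|^2$.

Itô's formula for the concave functions $\ln\mathcal L$ and $\sqrt{\mathcal L}$ now gives
$$\mathbb E\sigma\le CN\ln(1/\mathcal L_g),\qquad\mathbb E\int_0^\sigma\|\nabla\mathcal L\|\,dt\le C\sqrt N .$$
Integrating (3), we obtain
$$\mathbb E|\theta_\sigma-\theta_0|_*\le C\Big(\sqrt{N/m}+\mathbb E\sigma/\beta+\sqrt{\mathbb E\sigma/\beta}\Big)\le C\sqrt{N\ln(1/\mathcal L_g)/m}.$$
For $m\ge CN^2/\mathcal L_g$, Markov's inequality shows that the displacement condition ends the run with probability at most $0.02$. It also shows that $\sigma\le50\,\mathbb E\sigma$ with probability at least $0.98$. This proves the proposition. ∎
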